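# On the top eigenvalue of heavy-tailed random matrices with capped entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric $N\times N$ matrices with iid entries distributed as $x/\sqrt N$, where $x$ has mean zero and variance one. We condition on no entry exceeding a fixed level $s\in(0,\infty]$ in absolute value, where $s^{-2}$ is not a positive integer. Let $k$ be the least positive integer with $ks^2>1$. We prove that the top eigenvalue has Tracy–Widom fluctuations of order $N^{-2/3}$, around a deterministic sequence tending to $2$, if and only if $P(|x|>u)=o(u^{-\max(8/3,\,2+2/k)})$. For power-law tails of index $\mu>2$, outliers appear at $\mu=2+2/k$, where we compute the marginal law and resolve its atom at $2$. For larger $\mu$ the top gaps have Airy statistics, but the top eigenvalue itself is Gaussian if $\mu<8/3$. The familiar threshold $\mu=4$ is the case $k=1$.

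---

The Tracy–Widom law [1] plays the same role for the edge of a random spectrum as the Gumbel and Fréchet laws do for independent samples. It describes a collective fluctuation, to which no single matrix entry contributes appreciably. Heavy tails put this collective behaviour in competition with a few exceptional entries, and one would like to know exactly when it survives.

Biroli, Bouchaud and Potters [2] predicted three regimes for entries with tail index $\mu$: Tracy–Widom for $\mu>4$, Fréchet for $\mu<4$, and an atom at $2$ plus a deformed Fréchet law for $\mu=4$. All three are now theorems. The Fréchet regime was treated in [3]. Lee and Yin [4] showed that Tracy–Widom holds exactly when $P(|x|>u)=o(u^{-4})$. The marginal law is due to Diaconu [5] and was extended by Han [6]. The argument of [2] rests on a stronger conjecture: entries below $1$ should never affect the Tracy–Widom law. That paper reports numerical support for every $\mu$, after conditioning all entries to be below $0.95$. In this letter we extend the Lee–Yin criterion and the three regimes to every cap $s$ for which $s^{-2}$ is not a positive integer. In particular, for $s=0.95$ and $\mu>2$, the conjectured edge law holds if $\mu>3$ and fails otherwise. Lowering the cap moves the threshold down to $8/3$, but no further.

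The two mechanisms behind this have been seen in other models. A Gaussian shift of the edge occurs for sparse matrices with polynomially small entries [7]. It also occurs, with the same exponent $8/3$, for the *smallest* eigenvalue of covariance matrices [8]. The exponents $2+2/k$ govern the first-order behaviour of sample correlation matrices [9]. The new step here is edge universality under $2+\delta$ moments, in the presence of up to $N^{1-c}$ entries of order one.

Let $M$ be real symmetric, with $(M_{ij})_{i\le j}$ independent copies of $h=x/\sqrt N$, where $\mathbb Ex=0$ and $\mathbb Ex^2=1$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$. We write $P_s$ for its law conditioned on $\max|M_{ij}|\le s$; the entries are still iid under $P_s$. Throughout, $s\in(0,\infty]$, the number $s^{-2}$ is not a positive integer, and $k=\lfloor s^{-2}\rfloor+1$. For $s<1$ put
$$\psi(u)=\frac{u^2}{1-u^2},\qquad e_N=1+N\,\mathbb E[\psi(h);|h|\le s],\qquad \sigma_N^2=2\,\mathbb E[\psi(h)^2;|h|\le s].$$
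For $s>1$ put $e_N=2$. Let $\mathsf a_1>\mathsf a_2>\dots$ be the limit in law of $N^{2/3}(\lambda_j-2)$ for the GOE, so that $\mathsf a_1$ is Tracy–Widom. Let $Z$ be an independent standard Gaussian.

**Theorem 1.** *There is a deterministic sequence $E_N\to2$ with $N^{2/3}(\lambda_1-E_N)\Rightarrow\mathsf a_1$ under $P_s$ if and only if*
$$u^{\max(8/3,\;2+2/k)}\,P(|x|>u)\to0\qquad(u\to\infty).\tag{1}$$
*In that case one may take $E_N=e_N$.*

For power laws, $P(|x|>u)\sim(A/u)^\mu$, we can say what happens when (1) fails. Let $\pi(du)=\mu A^\mu u^{-1-\mu}du$. For a tree $\tau$ with edge weights $u$, let $\|\tau(u)\|$ be the norm of its weighted adjacency matrix. Summing over the trees on $\{1,\dots,K+1\}$, set
$$\Lambda_K(\theta)=\frac1{(K+1)!}\sum_\tau\pi^{\otimes K}\{u\in(0,s]^K:\|\tau(u)\|>\theta\}.$$
Let $f_v(\theta)=\theta+v/\theta$ for $\theta\ge\sqrt v$ and $f_v(\theta)=2\sqrt v$ otherwise. Finally set
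$$(w_N,\mathcal X)=\begin{cases}(N^{-2/3},\ \mathsf a_1)&\mu>8/3,\\ (N^{-2/3},\ \mathsf a_1+\sigma Z)&\mu=8/3,\\ (N^{-\mu/4},\ \sigma Z)&\mu<8/3,\end{cases}\qquad \sigma^2=2\int_0^s\psi^2\,d\pi .$$
The last two lines will only be needed when $s<1$.

**Theorem 2.** *Let $P(|x|>u)\sim(A/u)^\mu$ with $\mu>2$. There is a deterministic sequence $E_N\to2$ such that the following holds under $P_s$.*

*(i) If $\mu>2+2/k$, then $(\lambda_1-E_N)/w_N\Rightarrow\mathcal X$. This holds jointly with $N^{2/3}(\lambda_1-\lambda_j)\Rightarrow\mathsf a_1-\mathsf a_j$ for finitely many $j$. With probability tending to one, all coordinates of the top unit eigenvector are at most $N^{-1/2+o(1)}$ in absolute value.*

*(ii) Let $\mu<2+2/k$, $s<\infty$ and $K=\lfloor2/(\mu-2)\rfloor$. If $\mu\ne2+2/K$, then $\lambda_1\to f_1(s\sqrt K)>2$ in probability. If $\mu=2+2/K$, then $\lambda_1\Rightarrow f_1(\Theta)$, where $\Theta\ge s\sqrt{K-1}>1$ and $P(\Theta\le\theta)=e^{-\Lambda_K(\theta)}$ for $\theta>s\sqrt{K-1}$.*

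*(iii) If $\mu=2+2/k$, then for $y\in\mathbb R$ and $\theta>1$,*
$$P_s(\lambda_1\le E_N+w_Ny)\to e^{-\Lambda_k(1)}P(\mathcal X\le y),\qquad P_s(\lambda_1\le\theta+1/\theta)\to e^{-\Lambda_k(\theta)}.$$

*In (i) and (iii) one may take $E_N=e_N$ if $\mu>8/3$. In these two cases, if $s<1$ and $\mu<4$, then*
$$E_N=2+N^{1-\mu/2}\Big(\int_0^s\frac{u^4}{1-u^2}\,d\pi-\int_s^\infty u^2\,d\pi+o(1)\Big).\tag{2}$$

We begin with an auxiliary problem in which the large entries are frozen, a device Aggarwal used in the bulk [10]. Until further notice, $x$ is unbounded and $\mathbb E|x|^{2+\delta}<\infty$ for some $\delta\in(0,1]$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $X\prec X'$ if $|X|\le N^\gamma X'$ w.o.p. for every $\gamma>0$.

Put $\varepsilon=\delta/12$ and $T=N^{1/2-\varepsilon}$. Let $L$ retain the entries of $M$ with $|M_{ij}|>N^{-\varepsilon}$, and let $S$ be the graph of their positions. A position belongs to $S$ with probability $p\le CN^{-1-\delta/4}$. The expected number of loops and cycles is at most $\sum_{n\ge1}(Np)^n\to0$. The expected number of trees with $n$ edges is $O(N(Np)^n)$. Hence, with probability tending to one, $L$ is *sparse*: $S$ is a forest, its components have at most $n_0=\lfloor4/\delta\rfloor$ edges, and it has $|S|\le N^{1-\delta/8}$ edges in all. A weighted tree has symmetric spectrum, so
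$$\|\tau(u)\|^2\le\tfrac12\operatorname{Tr}\tau(u)^2=\sum_e u_e^2,\tag{3}$$
with equality for stars. Given $L$, the other entries of $M$ are independent copies of $\xi/\sqrt N$, where $\xi$ has the law $\nu_T$ of $x$ conditioned on $|x|\le T$.

We shall compare $M$ with a matrix having a Gaussian component, in the spirit of [11]. Although $\mathbb E\xi^4$ may diverge, four moments can be matched by a bounded change of law, because the required *corrections* involve only two moments.

Fix $u_0$ such that the law of $x$ has at least five support points in $(-u_0,u_0)$, and fix a small constant $t\ge0$. For $t'\in\{t,2t\}$ let $q$ be the polynomial of degree at most four with
$$\Big(\int_{|u|\le u_0}u^jq(u)\,\nu_T(du)\Big)_{j=0,\dots,4}=\big(0,\ 0,\ -t',\ -3t'\mathbb E\xi,\ 3t'^2-6t'\mathbb E\xi^2\big).$$
The Gram matrix of this system converges to an invertible matrix, so $|q|\le Ct$ on $[-u_0,u_0]$. For small $t$, therefore, $(1+q1_{[-u_0,u_0]})\nu_T$ is a probability law. If $y$ has this law, then $y+\sqrt{t'}Z$ and $\xi$ have the same first four moments.

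Let $Y$ equal $L$ on $S$ and have independent entries $y/\sqrt N$ elsewhere, with $t'=t$ off the diagonal and $t'=2t$ on it. Set
$$H=Y+\sqrt t\,W,\qquad v=1-t,$$
where $W$ is an independent GOE matrix with off-diagonal variance $1/N$. For $t=0$, the matrix $Y$ has the law of $M$. Our first lemma locates its top eigenvalue, using [12] as Han did in [6].

**Lemma 1.** *Conditionally on $L$, and uniformly over sparse $L$, we have $\lambda_1(Y)=f_v(\|L\|)+o(1)$ in probability and $\|Y\|\le f_v(\|L\|)+N^{-c}$ w.o.p.*

*Proof.* Add independent copies of $y/\sqrt N$ at the positions of $S$, and then centre all the $y$'s. The change has norm at most $\sqrt{n_0}N^{-\varepsilon}+C\sqrt N\,T^{-1-\delta}\le N^{-c}$.

We use the following case of [12, §2.2.1]. Let $X$ be a deterministic symmetric matrix plus a symmetric matrix with independent centred entries, bounded by $\rho$ and of variance $O(1/N)$. Let $X^G$ be Gaussian with the same mean and covariance. Then
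$$P\Big(|\lambda_1(X)-\mathbb E\lambda_1(X^G)|>C\big(\sqrt{u/N}+\rho^{1/3}u^{2/3}+\rho u\big)\Big)\le Ne^{-u}.$$
Take $\rho=2N^{-\varepsilon}$ and $u=\log^2N$. The off-diagonal $y$'s have variance $v+O(N^{-c})$, so $\lambda_1(Y)=\mathbb E\lambda_1(L+\sqrt vW)+O(N^{-c})$ w.o.p.

By the Sudakov–Fernique inequality, this expectation is at most $\mathbb E\sup_{|w|=1}\big(\langle w,Lw\rangle+2\sqrt{v/N}\langle\mathbf z,w\rangle\big)$, where $\mathbf z$ is a standard Gaussian vector. Let $b$ be the length of the projection of $w$ on $\ker L$. Since $\operatorname{rank}L\le2|S|$, the bound is at most
$$\max_{0\le b\le1}\big(\|L\|(1-b^2)+2\sqrt v\,b\big)+O(N^{-c})=f_v(\|L\|)+O(N^{-c}).$$
The same argument applies to $-Y$.

For the lower bound, compress $L+\sqrt vW$ to the span of $\ker L$ and a top eigenvector of $L$. This gives a GOE of size $N-o(N)$ with a rank-one deformation of strength $\theta=\|L\|$. Its top eigenvalue is $f_v(\theta)+o(1)$ [13]. The error is uniform in $\theta$, since that eigenvalue is Lipschitz in $\theta$ and at least $\theta-o(1)$. Gaussian concentration passes the bound to the expectation. ∎

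Next we need the global spectrum with some precision. We write $G=(z-X)^{-1}$ and $g=N^{-1}\operatorname{Tr}G$ for the matrix $X$ at hand, and $\eta=\operatorname{Im}z>0$. Let $m_v$ be the corresponding transform of the semicircle law of variance $v$. Thus $z=1/m_v+vm_v$ and $|m_v|\le v^{-1/2}$. In the next lemma and its proof, $z$ is bounded, and $\lesssim$ and $O(\cdot)$ allow a factor $C\eta^{-C}$. Related results without a cap are in [14].

**Lemma 2.** *Let $X$ be symmetric with independent entries bounded by $s<1$, identically distributed off the diagonal and identically distributed on it. Assume that their means and second moments are $O(1/N)$, and that $v'=N\mathbb EX_{12}^2\ge s^2+c$. Put $\beta=N\mathbb EX_{12}^4$, $m=m_{v'}$, $\bar g=\mathbb Eg$ and*
$$R(z)=\frac N{z-2v'm}\,\mathbb E\frac{X_{12}^4m^4}{1-X_{12}^2m^2}.$$
*Then*
$$|\bar g-m-R|\lesssim\beta^2+\sqrt{\beta/N},\tag{4}$$
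$$\operatorname{Var}\Big(g-\frac1N\sum_{i<j}\partial_z\log(1-X_{ij}^2m^2)\Big)\lesssim\frac1{N^2}+\frac{\beta^2}N.\tag{5}$$

*Proof.* Note that $c/N\le\beta\le C$. Changing one row and column changes $\operatorname{Tr}G$ by at most $C/\eta$. Bounded differences therefore give
$$\operatorname{Var}g\lesssim1/N,\qquad g-\bar g\prec N^{-1/2}\eta^{-1}.\tag{6}$$
Both $\sum_{ij}|G_{ij}|^2$ and $|\sum_{ij}G_{ij}|$ are $O(N)$. By exchangeability, $\mathbb E|G_{12}|^2$, $\mathbb EG_{12}$ and $\mathbb EG_{11}G_{22}-\bar g^2$ are all $O(1/N)$. In the Schur formula
$$1/G_{11}=z-X_{11}-\sum_{i,j>1}X_{1i}G^{(1)}_{ij}X_{j1},$$
the quadratic form has conditional mean $v'N^{-1}\operatorname{Tr}G^{(1)}+O(1/N)$ and conditional variance $O(\beta)$. Hence $\operatorname{Var}G_{11}\le\mathbb E|G_{11}-(z-v'\bar g)^{-1}|^2\lesssim\beta$.

Write $u=X_{12}$ and $V=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let $B$ be the upper $2\times2$ block of the resolvent when $u$ is set to zero. It is independent of $u$, and the same block of $G$ equals $(1-uBV)^{-1}B$.

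The matrices $B$, $\bar gI$ and $mI$ lie in the convex set $\mathcal K=\{B:-\operatorname{Im}B\ge\eta B^*B\}$. For invertible $B$ this condition reads $\operatorname{Im}B^{-1}\ge\eta$. Consequently $\|B\|\le1/\eta$ and $\|(1-uBV)^{-1}\|\le1+|u|/\eta$ on $\mathcal K$. The functions of $B$ below thus have first and second derivatives $O(1)$ on $\mathcal K$. Expanding to first order in $u$ transfers the preceding estimates to $B$:
$$\mathbb E|B_{12}|^2+\|\mathbb EB-\bar gI\|+|\mathbb EB_{11}B_{22}-\bar g^2|\lesssim1/N,\qquad\mathbb E\|B-\bar gI\|^2\lesssim\beta.\tag{7}$$

Now $z\bar g-1=(N-1)\mathbb E[uG_{12}]+O(1/N)$, and
$$G_{12}=B_{12}+u(B_{11}B_{22}+B_{12}^2)+u^2B_{12}(3B_{11}B_{22}+B_{12}^2)+u^3\phi(u,B),$$
where $\phi=[(BV)^3(1-uBV)^{-1}B]_{12}$. By (7), the first three terms contribute respectively $O(1/N)$, $v'\bar g^2+O(1/N)$ and $O(\sqrt N\,\mathbb E|u|^3)=O(\sqrt{\beta/N})$. A second-order Taylor expansion in $\mathcal K$ gives $\mathbb E_B\phi(u,B)=\phi(u,\bar gI)+O(\beta)$. Therefore
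$$(\bar g-m)(z-v'\bar g-v'm)=z\bar g-1-v'\bar g^2=N\mathbb E[u^4\phi(u,\bar gI)]+O(\beta^2+\sqrt{\beta/N}).$$
The second factor on the left has imaginary part at least $\eta$, so $|\bar g-m|\lesssim\beta$. Substituting this back, and using $\phi(u,mI)=m^4/(1-u^2m^2)$, proves (4).

For (5), let $U=\sum_j\log(z-\lambda_j(X))-\sum_{i<j}\log(1-X_{ij}^2m^2)$. The derivative of $U$ in $u=X_{12}$ is $-2$ times the difference between the values of $[(1-uBV)^{-1}B]_{12}$ at $B$ and at $mI$. Setting this entry to zero therefore changes $U$ by $O(|u||B_{12}|+u^2\|B-mI\|)$. A diagonal entry contributes $O(|X_{ii}|)$. The Efron–Stein inequality and (7) give $\operatorname{Var}U\lesssim1+N\beta^2$. Cauchy's formula on a circle of radius $\eta/2$ gives the same bound for $\partial_zU$. ∎

Now fix $\theta<1$ and a small $t>0$ with $\theta^2<v$. Call $Y$ *regular* if $\|Y\|\le2\sqrt v+N^{-c}$ and $|g_Y-m_v|\le N^{-c}$ for $|z|\le10$, $\eta\ge N^{-c}$. For small $c$, given a sparse $L$ with $\|L\|\le\theta$, the matrix $Y$ is regular w.o.p. The first condition is Lemma 1. For the second, $Y$ differs by rank at most $2|S|$ from a matrix all of whose entries are $y/\sqrt N$. To that matrix we apply (4) and (6), with $\beta\le CN^{-2\varepsilon}$. The same reasoning covers $t=0$.

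The deformed GOE is described by results of Lee and Schnelli [15, Theorems 2.8 and 4.6, Remarks 2.9 and 2.10], which build on the local law of [16]. Let $\mathcal D$ be deterministic and diagonal, with empirical law $\hat\nu$. Assume the following.

- The Stieltjes transform of $\hat\nu$ converges at a polynomial rate to that of a compactly supported law $\nu$, on compact sets away from its support.
- For both laws, the integral of $(u-u')^{-2}$ in $u$ is at least $1+c$ for every $u'$ in the convex hull of the support.

Let $\zeta>\max\mathcal D$ minimise $\zeta+\int(\zeta-u)^{-1}d\hat\nu$, and let $\hat E$ be the minimum. Put $\gamma_0=(\int(\zeta-u)^{-3}d\hat\nu)^{-1/3}$. Then $\gamma_0N^{2/3}(\lambda_j(\mathcal D+W)-\hat E)\Rightarrow\mathsf a_j$, jointly in finitely many $j$. Moreover, for any fixed $\gamma>0$, all resolvent entries are $\prec1$ when $|\operatorname{Re}z-\hat E|\le1$ and $\eta\ge N^{-1+\gamma}$.

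Both assumptions hold for the eigenvalues of $Y/\sqrt t$ along any sequence of regular matrices. The first follows from regularity by Lipschitz continuity and the maximum principle. For the second, an interval of small fixed radius $r$ around $u'$ has mass at least $cr^{3/2}$, so the integral exceeds $cr^{-1/2}$. For the semicircle, $\omega+tm_v(\omega)=m_v+1/m_v$ has its minimum $2$ at $\omega=2-t$, where $m_v''=2/t^3$. This gives $\gamma_0\to\sqrt t$. By rotation invariance of $W$ we obtain, uniformly over regular $Y$,
$$N^{2/3}\big(\lambda_j(H)-E_+(Y)\big)_{j\le n}\Rightarrow(\mathsf a_j)_{j\le n},\qquad E_+(Y)=\min_{\omega>\lambda_1(Y)}\big(\omega+tg_Y(\omega)\big)\to2.\tag{8}$$

Put $\Gamma=\max(1,\max_{ab}|G_{ab}|)$. For $H$ we also have
$$\Gamma(E+i\eta)\prec1\qquad\text{for }|E-2|\le\sqrt t/2,\quad\eta\ge N^{-1+\gamma}.\tag{9}$$
The cited bound gives this in the eigenbasis of $Y$. In that basis the law of $G$ is invariant under conjugation by diagonal sign matrices. For fixed unit vectors $w,w'$, the off-diagonal part of $\langle w,Gw'\rangle$ can thus be written as a quadratic form in independent signs. Its conditional $L^2$ norm is at most $2\max|G_{ij}|$. Hypercontractivity gives (9) in the original basis.

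The next lemma removes the Gaussian component and completes the auxiliary problem. The induction on scales follows an idea of Knowles and Yin [17], and smoothed eigenvalues of this kind appear in [18].

**Lemma 3.** *Condition on a sparse $L$ with $\|L\|\le\theta$. Then (9) holds for $M$. Moreover,*
$$\mathbb E\Phi\big(N^{2/3}\lambda_j(M):j\le n\big)-\mathbb E\Phi\big(N^{2/3}\lambda_j(H):j\le n\big)\to0,$$
*uniformly in $L$ and over $\Phi$ in bounded subsets of $C_b^5(\mathbb R^n)$.*

*Proof.* Let $\xi_e$ and $\xi_e'$ be the entries of $M-L$ and $H-L$ at position $e$. Suppose the first five derivatives of $F$ are bounded by $\mathcal B$ on $[-2N^{-\varepsilon},2N^{-\varepsilon}]$ and by $N^C$ everywhere. We claim that, for every $D$,
$$|\mathbb EF(\xi_e)-\mathbb EF(\xi'_e)|\le C\mathcal Br_e+O(N^{-D}),\qquad r_e=\begin{cases}N^{-1}&e\in S,\\N^{-2-\delta/2}&e\notin S.\end{cases}\tag{10}$$
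Note that $\sum_er_e\le2N^{-\delta/8}$.

On $S$ we are comparing $0$ with a centred Gaussian of variance $t/N$, so (10) is Taylor's formula. Off $S$, four moments match, and we may subtract from $F$ its Taylor polynomial of degree four. Then $|F(u)|\le\mathcal B|u|^5$ and $|F''(u)|\le\mathcal B|u|^3$ on the interval. Replacing $\xi$ by $y$ costs $O(\mathcal BN^{-5/2})$, since their laws agree outside $[-u_0,u_0]$. Adding the centred Gaussian costs $O(\mathcal BN^{-5/2}(1+\mathbb E|y|^3))$, up to a negligible Gaussian tail. Since $\mathbb E|y|^3\le CT^{1-\delta}$, (10) follows.

Replace $\xi'_e$ by $\xi_e$ one position at a time, obtaining matrices $H^0=H,H^1,\dots$ that end with $M$. We show that (9) holds uniformly for all of them. It is trivial for $\eta\ge1$. The Ward identity gives $|\partial_\eta G_{ab}|\le\Gamma/\eta$, so
$$\eta\,\Gamma(E+i\eta)\text{ is nondecreasing in }\eta.\tag{11}$$
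Let $\kappa=\delta/400$ and suppose (9) is known at height $\eta_1$. Take $\eta\in[N^{-\kappa}\eta_1,\eta_1]$ with $\eta\ge N^{-1+\gamma}$. By (11), $\Gamma\prec N^\kappa$ at height $\eta$.

At step $\ell$, with position $e$, let $H(u)$ be $H^{\ell-1}$ with $\xi_e'$ replaced by $u$. By the resolvent identity, changing an entry by less than $1/(4\Gamma)$ at most doubles $\Gamma$. Thus $\Omega=\{\Gamma(H(0))\le N^{2\kappa}\}$ holds w.o.p. It is independent of $\xi_e$ and $\xi_e'$, and on it $\Gamma(H(u))\le2N^{2\kappa}$ for $|u|\le2N^{-\varepsilon}$.

Fix $a,b$ and a positive integer $n'$, and let $Q=1+|G_{ab}|^{2n'}$. Differentiation gives $|\partial_u^jQ|\le C\Gamma^{2j}Q$ for $j\le5$. Since $4\kappa<\varepsilon$, on $\Omega$ the function $Q$ varies by at most a factor $2$ over the interval. In particular $\mathbb E[1_\Omega Q(H(0))]\le C\mathbb EQ(H^{\ell-1})$. Apply (10) on $\Omega$ with $\mathcal B=CN^{20\kappa}Q(H(0))$, and use $\|G\|\le N$ off $\Omega$. We find
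$$\mathbb EQ(H^\ell)\le(1+CN^{20\kappa}r_e)\,\mathbb EQ(H^{\ell-1})+O(N^{-D}).$$
As $N^{20\kappa}\sum r_e\to0$, this gives $\mathbb EQ(H^\ell)\le2\mathbb EQ(H)\le N^{o(1)}$. Since $n'$ is arbitrary, (9) holds at height $\eta$. A bounded number of such steps reaches $N^{-1+\gamma}$. A fine grid extends the bound to the supremum over $E$.

Finally, take $\eta=N^{-3/4}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $J=[2-\sqrt t/4,\,2+\sqrt t/4]$, define for any symmetric $X$
$$\mathfrak n(E)=\operatorname{Tr}\chi\Big(\frac{X-E}\eta\Big),\qquad\tilde\lambda_j=\min J+\int_J\chi\big(\mathfrak n(E)-j+1\big)\,dE.$$
The integrand is $1$ for $E\le\lambda_j-\eta$ and $0$ for $E\ge\lambda_j$. Its derivatives in the matrix entries vanish in both ranges. In particular $|\tilde\lambda_j-\lambda_j|\le\eta$ whenever $\lambda_j=2+o(1)$. This holds in probability for $H$ by (8), and for $M$ by regularity at $t=0$.

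The function $\eta^{-1}\chi'((\cdot-E)/\eta)$ has an almost analytic extension $\varphi$, supported in $[E,E+\eta]\times[-\eta,\eta]$, with $|\bar\partial\varphi|\le C\eta^{-7}|\operatorname{Im}z|^5$. Let $V_e=\partial_uH(u)$. The Helffer–Sjöstrand formula and (11) give, for $1\le i\le5$,
$$|\partial_u^i\mathfrak n(E)|=\frac{(i-1)!}\pi\Big|\int\bar\partial\varphi(z)\operatorname{Tr}(V_eG(z))^i\,d^2z\Big|\le C\Gamma_*^i,\qquad\Gamma_*=\sup_{|E'-2|\le\sqrt t/2}\Gamma(E'+\mathrm i\eta).$$
Hence $|\partial_u^i\tilde\lambda_j|\le C\eta\Gamma_*^i$. We have $\Gamma_*(H(0))\le N^\kappa$ w.o.p. On that event, (10) applies to $F=\Phi(N^{2/3}\tilde\lambda_j:j\le n)$ with $\mathcal B=CN^{5\kappa}$. The total error is $O(N^{5\kappa-\delta/8})\to0$. ∎

We now unfreeze $L$ and return to $P_s$, taking $s<1$ and $t$ small enough that also $s^2<v$. By (8) and Lemma 3, it remains to understand the random edge $E_+(Y)$.

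Without the conditioning on $L$, the matrix $Y$ satisfies the hypotheses of Lemma 2. The law of $\sqrt NY_{12}$ differs from that of $\sqrt NM_{12}$ only on $[-u_0,u_0]$. With $d=\mathbb E[x^2;|x|>s\sqrt N]$, its parameters obey
$$v'+t=1-d+O(1/N),\qquad\beta\le CN\sigma_N^2\to0,\qquad\sigma_N\ge c/N.$$
Define
$$\Xi_N=\frac2N\sum_{i<j}\big(\psi(Y_{ij})-\mathbb E\psi(Y_{ij})\big).$$
Its variance is $\sigma_N^2(1+o(1))+O(N^{-2})$, and its summands are independent and $O(1/N)$. So $\Xi_N/\sigma_N\Rightarrow Z$ whenever $N\sigma_N\to\infty$.

**Lemma 4.** *There is a deterministic $E_N=e_N+O(\beta^2+d^2+\sigma_N)$ such that, on the event that $Y$ is regular,*
$$E_+(Y)=E_N+\Xi_N+o_P(\sigma_N)+O_P(1/N).$$

*Proof.* Choose $2\sqrt v<b_0<b_1<2-t$ and a compact interval $\mathcal I\subset(b_1,\infty)$ with $2-t$ in its interior. For regular $Y$, the minimum in (8) is attained in $\mathcal I$ by convexity.

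Let $\tilde\chi$ be smooth, equal to $1$ on a complex neighbourhood of $[-b_0,b_0]$, and supported in $[-b_1,b_1]\times[-1,1]$. Choose it so that $\bar\partial\tilde\chi$ vanishes to high order on $\mathbb R$. Set
$$\mathcal TF(\omega)=-\frac1\pi\int\frac{\bar\partial\tilde\chi(z)F(z)}{\omega-z}\,d^2z,\qquad\omega\in\mathcal I.$$
By Cauchy's formula, $\mathcal TF=F$ when $F$ is analytic off $[-b_0,b_0]$ and vanishes at infinity. This covers $m$, $R$, $\partial_z\log(1-u^2m^2)$ for $|u|\le s$, and $g_Y$ for regular $Y$. The operator $\mathcal T$ also absorbs the factors $\eta^{-C}$ in (4) and (5), as do its derivatives in $\omega$.

We use twice an elementary fact. If $\Psi$ is uniformly convex on $\mathcal I$ with an interior minimum at $\omega_0$, then
$$\min_{\mathcal I}(\Psi+\Delta)=\Psi(\omega_0)+\Delta(\omega_0)+O(\|\Delta'\|_\infty^2).\tag{12}$$

Define $E_N=\min_{\mathcal I}(\omega+t\mathcal T\bar g(\omega))$, attained at $\omega_N$. The function $\omega+tm=1/m+(v'+t)m$ has minimum $2\sqrt{v'+t}$. At its minimiser,
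$$m=(v'+t)^{-1/2},\qquad tm'=-1,\qquad\omega-2v'm=tm.$$
Hence (4) and (12) give
$$E_N=2-d+N\,\mathbb E\frac{Y_{12}^4}{1-Y_{12}^2}+O(\beta^2+d^2+\sigma_N)=e_N+O(\beta^2+d^2+\sigma_N).$$
They also show that $\omega+t\mathcal T\bar g$ is uniformly convex and that $\omega_N\to2-t$.

Apply (12) again, to this function and $\Delta=t\mathcal T(g_Y-\bar g)$. By (5), $\|\Delta'\|_\infty=O_P(\sigma_N)$. Also by (5), up to an error $O_P(1/N+\sqrt\beta\,\sigma_N)$, the value $\Delta(\omega_N)$ is the centred version of
$$\frac1N\sum_{i<j}\frac{-2tY_{ij}^2\,mm'}{1-Y_{ij}^2m^2}\bigg|_{\omega_N}.$$
As a function of $u=Y_{ij}$, each summand is $2\psi(u)(1+o(1))$, uniformly in $|u|\le s$. The difference from $\Xi_N$ therefore has variance $o(\sigma_N^2)$. ∎

Lemmas 3 and 4 combine with (8) as follows. Let $w_N\ge c\max(N^{-2/3},\sigma_N)$, and take $(\mathsf a_j)$ independent of $Y$. For smooth compactly supported $\Phi$,
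$$\begin{aligned}&\mathbb E_s\Big[1_{\|L\|\le\theta}\,\Phi\Big(\frac{\lambda_1-E_N}{w_N},\,N^{2/3}(\lambda_1-\lambda_j)_{j\le n}\Big)\Big]\\&\qquad=\mathbb E\Big[1_{\|L\|\le\theta}\,\Phi\Big(\frac{\Xi_N+N^{-2/3}\mathsf a_1}{w_N},\,(\mathsf a_1-\mathsf a_j)_{j\le n}\Big)\Big]+o(1).\end{aligned}\tag{13}$$
The different regimes now come from counting trees of large entries. For fixed $\rho>0$, let $L^\rho$ retain the entries exceeding $\rho$ in absolute value. By (3), $\|L-L^\rho\|\le\rho\sqrt{n_0}$ for sparse $L$.

Consider first light tails, $P(|x|>u)=o(u^{-2-2/k})$, which imply a finite moment of order $2+\delta$. Let $s<1$. The expected number of $k$-edge trees in $L^\rho$ is $O(N^{k+1}P(|h|>\rho)^k)\to0$. By (3), with probability tending to one,
$$\|L\|\le s\sqrt{k-1}+\rho\sqrt{n_0}.$$
Since $(k-1)s^2<1$, we can choose $\rho$ and $\theta<1$ so that the indicator in (13) may be dropped.

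Under (1) we have $\beta,d=o(N^{-1/3})$ and $\sigma_N=o(N^{-2/3})$. Then $\Xi_N$ and $E_N-e_N$ are negligible on the scale $N^{-2/3}$, which proves sufficiency in Theorem 1. For a power law with $\mu<4$ we have $\sigma_N\sim\sigma N^{-\mu/4}$ and $\beta,d=O(N^{1-\mu/2})$. So (13) gives the limits in Theorem 2(i), and Lemma 4 gives (2). The top unit eigenvector $\mathbf u$ satisfies $|\mathbf u_a|^2\le\eta|G_{aa}(\lambda_1+i\eta)|$, and (9) with $\eta=N^{-1+\gamma}$ proves its delocalization.

If $s>1$, then $k=1$ and the tail is $o(u^{-4})$. In this case $P_s$ and $P_{0.9}$ are at total variation distance $o(1)$. For the cap $0.9$ we have $e_N=2+O(N^{-1}\log N)$, so the same conclusions hold with centring $2$. If $x$ is bounded, the conditioning is eventually void and Theorem 1 is contained in [4].

For heavier tails we first prove necessity in Theorem 1, assuming only finite variance. Summing over geometric shells shows that
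$$\limsup u^\gamma P(|x|>u)>0\ \Longrightarrow\ \limsup u^\gamma P(u<|x|\le bu)>0\quad\text{for every }b>1.\tag{14}$$

Suppose the tail is $o(u^{-2-2/k})$ but not $o(u^{-8/3})$. Then $s<1$, and (13) holds without the indicator. By (14), $N^{2/3}\sigma_N\to\sigma_*\in(0,\infty]$ along a subsequence. If $\sigma_*<\infty$, the limit $\mathsf a_1+\sigma_*Z$ has larger variance than any translate of $\mathsf a_1$. If $\sigma_*=\infty$, no centring makes $N^{2/3}\lambda_1$ tight.

Suppose instead that the tail is not $o(u^{-2-2/k})$. Choose $k^{-1/2}<\rho<\rho'<s$. By (14), $P_s(\rho<|M_{12}|\le\rho')\ge cN^{-1-1/k}$ along a subsequence. Fix disjoint index sets $I_1,I_2$ of size $\lfloor\alpha N\rfloor$, with $\alpha$ small. Independently, each row in $I_1$ has $k$ such entries in the columns $I_2$ with probability at least $c'/N$. So with probability bounded below there is such a star. Select one using only the entries in $I_1\times I_2$. Its top eigenvalue $\theta_*$ lies in $[\rho\sqrt k,\rho'\sqrt k]$.

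Restrict $M$ to the vertices of this star and the indices outside $I_1\cup I_2$. Apart from the edges of the star, all retained entries are independent of the selection. Put $v_*=1-2\alpha$. The semicircle law and the weak law of large numbers for quadratic forms need only finite variance. They show that the Schur complement term for the star block tends in probability to $v_*m_{v_*}(z)I$. The spectral measure at the star's top eigenvector thus has transform $(z-\theta_*-v_*m_{v_*})^{-1}+o_P(1)$. The leading term has an atom of mass $1-v_*/\theta_*^2$ at $\theta_*+v_*/\theta_*$, and this point exceeds $2+c$ for small $\alpha$. By interlacing, $\lambda_1$ does not tend to $2$ in probability. Theorem 1 is proved.

Return to power laws, with $\mu\le2+2/k$ and $K=\lfloor2/(\mu-2)\rfloor$. The expected number of copies in $L^\rho$ of a connected graph with $n$ edges is $O(N^{1-n(\mu-2)/2})$, which tends to zero for $n>K$. Thus, with probability tending to one, all components of $L^\rho$ have at most $K$ edges.

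Conversely, let $s<\infty$ and $n<2/(\mu-2)$. Independently, each row $i\le N/2$ has $n$ entries of size in $(s-\rho,s]$ among the columns $j>N/2$ with probability at least $cN^{-n(\mu-2)/2}\gg1/N$. Together with (3), this gives
$$s\sqrt n-o_P(1)\le\|L\|\le s\sqrt K+o_P(1).\tag{15}$$
If $\mu\ne2+2/K$ we may take $n=K$, and Lemma 1 at $t=0$ proves the first part of (ii).

There remain the marginal values $\mu=2+2/K$. Fix $\theta>s\sqrt{K-1}$; when $K=1$, read $s\sqrt{K-1}$ as $0$. Let $\mathcal N$ count the $K$-edge trees in the complete graph whose norm, with weights $|M_{ij}|$, exceeds $\theta$. By (3), every weight of such a tree exceeds $(\theta^2-(K-1)s^2)^{1/2}$. Since $N^{K+1}N^{-K\mu/2}=1$, it follows that $\mathbb E\mathcal N\to\Lambda_K(\theta)<\infty$. Here we use that the level sets of the homogeneous function $\|\tau(u)\|$ are null, which also makes $\Lambda_K$ continuous.

Two distinct trees sharing a vertex form a connected graph with more than $K$ edges. So only vertex-disjoint tuples contribute to the limit of the factorial moments, and $\mathbb E(\mathcal N)_r\to\Lambda_K(\theta)^r$. For small $\rho$, the events $\{\mathcal N=0\}$ and $\{\|L^\rho\|\le\theta\}$ agree with probability tending to one. Letting $\rho\to0$ gives
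$$P_s(\|L\|\le\theta)\to e^{-\Lambda_K(\theta)}.\tag{16}$$
With Lemma 1, and (15) for $n=K-1$, this proves the rest of (ii) and the second limit in (iii).

To resolve the atom at $2$, let $K=k$ and first take $s<1$. Then $\mu\le3$ and $N\sigma_N\to\infty$. The count $\mathcal N$ is unchanged if $M$ is replaced by $Y$. Deleting the $rk$ summands attached to $r$ given trees changes $\Xi_N/\sigma_N$ by a uniform $o(1)$, and makes it independent of those trees. Hence, for real $b$,
$$\mathbb E\big[(\mathcal N)_r\,e^{ib\Xi_N/\sigma_N}\big]\to\Lambda_k(\theta)^re^{-b^2/2}.$$
Truncating the inclusion–exclusion formula for $1_{\mathcal N=0}$ before order $r$ leaves an error of at most $(\mathcal N)_r/r!$. So $\Xi_N/\sigma_N$ is asymptotically independent of $\{\|L\|\le\theta\}$. For $s\sqrt{k-1}<\theta<1$, (13) now yields
$$P_s\big(\|L\|\le\theta,\ \lambda_1\le E_N+w_Ny\big)\to e^{-\Lambda_k(\theta)}P(\mathcal X\le y).\tag{17}$$
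Our $E_N$ depends on $t$, and through it on $\theta$. However, two such centrings both satisfy (17) for the smaller value of $\theta$, so they differ by $o(w_N)$. One sequence therefore serves for all $\theta$.

If $\|L\|>\theta'>1$, Lemma 1 keeps $\lambda_1$ away from $2$. By (16), the limiting probability of $\theta<\|L\|\le\theta'$ vanishes as $\theta,\theta'\to1$. This proves the first limit in (iii) for $s<1$.

For $s>1$ we have $k=1$, $\mu=4$ and $\|L\|=\max|M_{ij}|+o_P(1)$. Conditioning on $\max|M_{ij}|\le\theta$, with $0.9<\theta<1$, produces the law $P_\theta$. Part (i) applies to it with centring $2+O(N^{-1}\log N)$. Thus (17) holds again, and the same argument completes the proof of Theorem 2.

To sum up, the exponent $4$ is the first of the thresholds $2+2/k$, at which $k$ connected entries first combine to expel an eigenvalue. A second obstruction, at $8/3$, comes from the accumulated effect of entries that expel nothing. They move the edge by a Gaussian amount and leave its gaps intact. For the cap $0.95$ used in [2] the first obstruction decides the matter, because the expected number of rows with two entries of order one grows like $N^{3-\mu}$. For instance, when $8/3<\mu<3$ the conditioned top eigenvalue tends to $f_1(0.95\sqrt2)\approx2.088$. We have not treated the boundary caps with $s^{-2}$ a positive integer, including $s=1$, nor the fluctuations around the deterministic limits in (ii). For $\mu\le8/3$, the centring defined in Lemma 4 is evaluated only to the order shown in (2).

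---

[1] C. Tracy, H. Widom, Commun. Math. Phys. 177 (1996).

[2] G. Biroli, J.-P. Bouchaud, M. Potters, Europhys. Lett. 78 (2007); cond-mat/0609070.

[3] A. Soshnikov, Electron. Commun. Probab. 9 (2004); A. Auffinger, G. Ben Arous, S. Péché, Ann. Inst. H. Poincaré Probab. Stat. 45 (2009).

[4] J. O. Lee, J. Yin, Duke Math. J. 163 (2014); arXiv:1206.2251.

[5] S. Diaconu, Ann. Probab. 51 (2023).

[6] Y. Han, arXiv:2402.05590.

[7] J. Huang, B. Landon, H.-T. Yau, arXiv:1712.03936; Y. He, A. Knowles, arXiv:2005.02254; J. Huang, H.-T. Yau, arXiv:2206.06580.

[8] Z. Bao, J. Lee, X. Xu, arXiv:2308.09581.

[9] Y. Li, Z. Lin, Y. Liu, J. Xie, H. Zhao, arXiv:2610.06731.

[10] A. Aggarwal, Probab. Theory Relat. Fields 173 (2019).

[11] T. Tao, V. Vu, Acta Math. 206 (2011); L. Erdős, H.-T. Yau, J. Yin, Probab. Theory Relat. Fields 154 (2012).

[12] T. Brailovskaya, R. van Handel, Geom. Funct. Anal. 34 (2024); arXiv:2201.05142.

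[13] M. Capitaine, C. Donati-Martin, D. Féral, Ann. Probab. 37 (2009).

[14] F. Benaych-Georges, A. Maltsev, arXiv:1410.5624.

[15] J. O. Lee, K. Schnelli, Rev. Math. Phys. 27 (2015); arXiv:1407.8015.

[16] J. O. Lee, K. Schnelli, B. Stetler, H.-T. Yau, Ann. Probab. 44 (2016); arXiv:1405.6634.

[17] A. Knowles, J. Yin, Probab. Theory Relat. Fields 169 (2017); arXiv:1410.3516.

[18] B. Landon, P. Lopatto, J. Marcinek, Ann. Probab. 48 (2020).
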